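\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\SA}{\mathcal{S}^A_X}

\title{Logarithmically Wide ReLU Networks Have\\ Few Bad Activation Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Karhadkar, Murray, Tseran and Mont\'ufar that most activation regions of a two-layer ReLU network have no bad differentiable critical points. For $d_1$ hidden neurons and any $n$ data points in any dimension, we show that the exceptional regions form a fraction at most $n2^{-d_1}$ of all regions. The proof counts the possible patterns of a single neuron and uses neither random matrix theory nor genericity of the data. Thus width $\log_2(n/\epsilon)$ suffices for an exceptional fraction $\epsilon$, and this is optimal up to one neuron. The matching example also shows that the term $\log(n/(\epsilon d_0))$ in the original statement, where $d_0$ is the input dimension, needs to be corrected.
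\end{abstract}

\section{Introduction}

The training loss of a neural network is not convex, and yet local search often drives it to zero. One explanation is that the critical points at which training could stall are confined to a small part of parameter space. For ReLU networks this can be phrased as a counting problem. A dataset divides parameter space into activation regions, according to which neurons are active on which inputs, and one can ask how many of these regions contain a critical point that is not a global minimum. In this article we bound this number by an elementary argument.

Some regions have to be excluded. \citet{yun2019} construct bad local minima for ReLU networks on datasets that no linear model fits, and \citet{safran2018} find them in the population loss of a student-teacher problem. Positive results often go through the Jacobian of the network outputs with respect to the parameters: where its rank equals the number of data points, a vanishing gradient forces a vanishing residual. \citet{soudry2016} use this observation for networks with dropout-like noise, and \citet{soudry2017} use it to bound the volume of the bad regions for Gaussian inputs.

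Our subject is the main counting theorem of \citet[Theorem~5]{karhadkar2024}.\footnote{Statements and numbering refer to the arXiv version of that paper.} It concerns a two-layer network with $d_0$ inputs and $d_1$ hidden neurons on a generic dataset of size $n$, and assumes
\begin{equation}\label{eq:original}
d_1 \geq \max\left(\frac{n}{d_0},\ \Omega\left(\log\frac{n}{\epsilon d_0}\right)\right).
\end{equation}
The conclusion is that, outside at most $\lceil \epsilon 2^{nd_1}\rceil$ of the $2^{nd_1}$ activation regions, differentiable critical points with nonzero output weights are global minima. Condition \eqref{eq:original} contains an error, introduced in the last step of the original proof. What that proof establishes is that for $d_0d_1\geq n$ the exceptional fraction is at most
\begin{equation}\label{eq:original-bound}
C_1\lceil n/d_1\rceil\, 0.72^{d_1},
\end{equation}
where $C_1$ is a universal constant. This gives the theorem with $\log(n/\epsilon)$ in place of $\log(n/(\epsilon d_0))$.

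\subsection{Contributions}

We prove the corrected theorem with a sharp constant and fewer hypotheses, and we show that a correction is unavoidable.

\begin{itemize}[leftmargin=*]
\item Theorem~\ref{thm:main} bounds the exceptional fraction by $n2^{-d_1}$, which is smaller than \eqref{eq:original-bound} for all $n$ and $d_1$. It holds for every dataset and every input dimension. The whole proof consists of a gradient computation, one induction and a count of rows, and it invokes no outside result.

\item Corollary~\ref{cor:nonempty} gives the same conclusion for most \emph{non-empty} regions when the inputs are in general position and $d_0\geq \min(n, n/2+\sqrt n)$. The corresponding result of \citet[Corollary~7]{karhadkar2024} requires $d_0\geq n$.

\item Propositions~\ref{prop:low} and~\ref{prop:high} address condition \eqref{eq:original} as printed. It is sufficient when $n\geq 2d_0$. It is not sufficient when $n\leq d_0$, whatever the implied constant, and in that range the width in Theorem~\ref{thm:main} is optimal up to one neuron.
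\end{itemize}

\subsection{Relation to prior works}

The only earlier proof we know is that of \citet{karhadkar2024}. It splits a random activation matrix into blocks, applies the singularity bound of \citet{bourgain2010} to each block, builds a special dataset on which the formula for the Jacobian has full rank, and passes to generic datasets by a Zariski argument. The deep input is that a random binary matrix is singular with exponentially small probability, first shown by \citet{kahn1995}. One could substitute a more recent proof of this fact, such as that of \citet{hunter2025}, but this route cannot do without it. Indeed, the rank is estimated for arbitrary binary matrices, including those that no weights realize, and for $d_0=1$ and $d_1=n$ that estimate is exactly the singularity problem.

We do not estimate the rank for unrealizable patterns, since their regions contain no critical points. Instead we play two constraints on a neuron against each other: its pattern must be realized by a weight vector, and its gradient must vanish. The more patterns the first constraint allows, the more the second forbids. The inequality behind this, Lemma~\ref{lem:signs}, is classical. It is an unsigned variant of the region counts of \citet{winder1966} and \citet{zaslavsky1975}, it also follows from the shattering lemma of \citet{pajor1985}, and we prove it by the usual deletion--restriction induction \citep[as in][]{cover1965}. Our contribution is its use to count bad regions.

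The obstruction in our lower bound is a data point that activates no neuron. This mechanism is also known. It underlies the single-neuron examples of \citet{safran2016}, and \citet{dana2025} use it to show that gradient flow on orthogonal inputs needs width of order $\log n$.

\section{Preliminaries}

Let $[n]=\{1,\ldots,n\}$, and fix inputs $X=(x^{(1)},\ldots,x^{(n)})\in\R^{d_0\times n}$ and labels $y\in\R^n$. The network has hidden weights $W\in\R^{d_1\times d_0}$, with rows $w^{(i)}$, and output weights $v\in\R^{d_1}$. Its output and loss are
\[
F(W,v,x)=\sum_{i=1}^{d_1}v_i\max\{0,\langle w^{(i)},x\rangle\},
\qquad
L(W,v)=\frac12\sum_{k=1}^n\bigl(F(W,v,x^{(k)})-y^{(k)}\bigr)^2 .
\]
A \emph{pattern} is a matrix $A\in\{0,1\}^{d_1\times n}$. Its \emph{activation region} is the open, possibly empty, set
\[
\SA=\bigl\{W : (2A_{ik}-1)\langle w^{(i)},x^{(k)}\rangle>0 \text{ for all } i\in[d_1],\ k\in[n]\bigr\}.
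\]
We say that $(W,v)$ lies in this region if $W\in\SA$. The loss is smooth at all such points. We call $A$ \emph{deficient} if $\SA\neq\emptyset$ and some nonzero $r\in\R^n$ satisfies
\begin{equation}\label{eq:relation}
\sum_{k=1}^n A_{ik}\,r_k\,x^{(k)}=0\qquad\text{for all } i\in[d_1].
\end{equation}
The standard rank argument shows that only deficient patterns matter.

\begin{lemma}\label{lem:rank}
Suppose that $A$ is not deficient, $W\in\SA$, and all entries of $v$ are nonzero. Then the Jacobian $\nabla_WF(W,v,X)\in\R^{d_1d_0\times n}$ has rank $n$. If moreover $\nabla_WL(W,v)=0$, then $L(W,v)=0$.
\end{lemma}

\begin{proof}
We have $\nabla_{w^{(i)}}F(W,v,x^{(k)})=v_iA_{ik}x^{(k)}$. So every $r$ in the kernel of the Jacobian satisfies \eqref{eq:relation}, and is therefore zero. If $\nabla_WL=0$, then by the chain rule the residual $(F(W,v,x^{(k)})-y^{(k)})_{k\in[n]}$ lies in this kernel.
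\end{proof}

As only the gradient in $W$ is used, it makes no difference whether $v$ is trained or held fixed.

\section{Shallow ReLU networks: counting bad regions one neuron at a time}
\label{sec:count}

We will show that once an index $j$ with $r_j\neq0$ is specified, each neuron loses at least half of its $2^n$ possible rows. The next lemma supplies the comparison that we need.

\begin{lemma}\label{lem:signs}
Let $C\subseteq\R^d$ be convex and let $f_1,\ldots,f_m$ be linear functions on $\R^d$. Let $s_m(C)$ be the number of sign vectors in $\{+,-\}^m$ that $(f_1,\ldots,f_m)$ takes on $C$. Let $z_m(C)$ be the number of sets $T\subseteq[m]$ for which some $u\in C$ has $f_k(u)=0$ for all $k\in T$. Then $s_m(C)\leq z_m(C)$.
\end{lemma}

\begin{proof}
For $m=0$, both numbers are $1$ if $C\neq\emptyset$ and $0$ otherwise. For $m\geq1$, put $C'=C\cap\{f_m=0\}$. Each sign vector of $(f_1,\ldots,f_{m-1})$ on $C$ extends to $f_m$ in at most two ways. If both occur, then the segment between two witnessing points meets $C'$, so the shorter sign vector also occurs on $C'$. By induction,
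\[
s_m(C)\leq s_{m-1}(C)+s_{m-1}(C')\leq z_{m-1}(C)+z_{m-1}(C')=z_m(C),
\]
where the equality sorts the sets $T$ by whether they contain $m$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $X\in\R^{d_0\times n}$, at most $n2^{(n-1)d_1}$ patterns are deficient. Consequently, if $\epsilon>0$ and
\[
d_1\geq\log_2\left(\frac{n}{\epsilon}\right),
\]
then for every dataset $(X,y)$ there are at most $\epsilon2^{nd_1}$ exceptions to the following. Throughout the region $\SA$, whenever all entries of $v$ are nonzero, the Jacobian has rank $n$ and every critical point of $L$ is a global minimum with zero loss.
\end{theorem}

\begin{proof}
Fix $j\in[n]$. Apply Lemma~\ref{lem:signs} to the convex set $C=\{u:\langle u,x^{(j)}\rangle<0\}$ and the $n-1$ functions $f_k=\langle\,\cdot\,,x^{(k)}\rangle$, $k\neq j$. Denote the two resulting numbers by $s\leq z$.

Suppose that $W\in\SA$ and that \eqref{eq:relation} holds for some $r$ with $r_j\neq0$. Consider the $i$th row of $A$.
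\begin{itemize}[leftmargin=*]
\item If $A_{ij}=0$, then $w^{(i)}\in C$, and the rest of the row records the signs of the $f_k$ at $w^{(i)}$. This leaves $s$ possibilities.
\item If $A_{ij}=1$, then the functions indexed by $T=\{k\neq j:A_{ik}=1\}$ have no common zero $u\in C$, since the inner product of \eqref{eq:relation} with $u$ would give $r_j\langle u,x^{(j)}\rangle=0$. This leaves $2^{n-1}-z$ possibilities.
\end{itemize}
So all rows of $A$ come from a list of $s+2^{n-1}-z\leq2^{n-1}$ vectors, and this list depends only on $X$ and $j$. There are thus at most $2^{(n-1)d_1}$ such patterns $A$. Summing over $j$ proves the first claim, and Lemma~\ref{lem:rank} gives the second.
\end{proof}

This completes the proof of the main result. The remaining statements describe its scope and are not used above.

As in the original theorem, the fraction $\epsilon$ is taken among all $2^{nd_1}$ regions, including the empty ones. This is why no hypothesis on $d_0$ is needed: in low dimension nearly all regions are empty. In high dimension we can pass to non-empty regions at little cost. Say that $X$ is in \emph{general position} if any $\min(n,d_0)$ of its columns are linearly independent.

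\begin{corollary}[Non-empty regions]\label{cor:nonempty}
Let $\epsilon\in(0,1)$ and let $X$ be in general position. If
\[
d_0\geq\min\left(n,\ \frac n2+\sqrt n\right)\qquad\text{and}\qquad d_1\geq2\log_2\left(\frac n\epsilon\right),
\]
then deficient patterns account for at most a fraction $\epsilon$ of the non-empty activation regions.
\end{corollary}

The calculation is given in Appendix~\ref{app:nonempty}.

\section{Dependence on the input dimension: the original width condition}
\label{sec:width}

We now return to condition \eqref{eq:original}. The proofs for this section are in Appendix~\ref{app:width}.

\subsection{Low-dimensional input data}

For $n\geq2d_0$, Lemma~\ref{lem:signs} alone shows that few regions contain any points at all.

\begin{proposition}\label{prop:low}
If $n\geq2d_0$ and $X$ is in general position, then at most a fraction $2^{-d_1}$ of the activation regions are non-empty. In particular, the conclusion of Theorem~\ref{thm:main} holds for such $X$ as soon as $d_1\geq\log_2(n/(\epsilon d_0))$.
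\end{proposition}

General position is a generic property, so in this range the original statement holds as printed.

\subsection{High-dimensional input data}

For $n\leq d_0$ and generic inputs no region is empty, and the count in Theorem~\ref{thm:main} is nearly exact.

\begin{proposition}\label{prop:high}
Suppose that the columns of $X$ are linearly independent and all labels are positive. Then at least a fraction
\[
1-(1-2^{-d_1})^n
\]
of the activation regions contain a differentiable local minimum with $v=(1,\ldots,1)$ that is not global. If this fraction is at most $\epsilon\leq1/2$, then $d_1\geq\log_2(n/\epsilon)-1$.
\end{proposition}

These datasets form a non-empty open set when $n\leq d_0$, so no genericity assumption excludes them. Now take $d_0=n$ and $\epsilon=1/2$. Condition \eqref{eq:original} then allows a width that does not depend on $n$, while for any fixed width the fraction in Proposition~\ref{prop:high} tends to $1$ as $n\to\infty$. Hence the original statement is false under \eqref{eq:original} alone. The discrepancy arises at the end of the proof in Appendix~A of \citet{karhadkar2024}, where the number of blocks $\lceil n/d_1\rceil$ in \eqref{eq:original-bound} is bounded by $(n+1)/d_0$.

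\section{Conclusion}

We have shown that the scarcity of bad activation regions in two-layer ReLU networks has an elementary cause. At a critical point with nonzero output weights that fails to fit a given data point, every neuron is confined to a fixed half of its possible patterns. A union bound over the data points then gives the exceptional fraction $n2^{-d_1}$, and hence a width requirement that is optimal up to one neuron among those valid in all dimensions. We have not determined the least sufficient width for $d_0<n<2d_0$, and we have not revisited the separate results of \citet{karhadkar2024} on univariate data, deep networks and volumes. Like the original theorem, ours does not bound the fraction of bad regions among the non-empty ones when $n$ is much larger than $d_0$. That would require a finer count.

\appendix

\section{Details on non-empty regions}
\label{app:nonempty}

Here, and only here, we use Schl\"afli's formula \citep[see][Theorem~1]{cover1965}: for $n$ vectors in general position in $\R^{d_0}$, linear functions realize exactly $2\sum_{k=0}^{d_0-1}\binom{n-1}{k}$ sign vectors in $\{+,-\}^n$.

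\begin{proof}[Proof of Corollary~\ref{cor:nonempty}]
Let $B$ be binomial with parameters $n-1$ and $1/2$, and put $p=\P(B\leq d_0-1)$. The rows of $W$ can be chosen independently, so there are $(p2^n)^{d_1}$ non-empty regions. By Theorem~\ref{thm:main}, the deficient fraction among them is at most $n(2p)^{-d_1}$. If $d_0\geq n$, then $p=1$. If $d_0\geq n/2+\sqrt n$, then Chebyshev's inequality gives
\[
1-p\leq\P\left(B-\frac{n-1}{2}\geq\sqrt n\right)\leq\frac{n-1}{4n}\leq\frac14 .
\]
In both cases $2p\geq3/2>\sqrt2$, so the fraction is at most $n2^{-d_1/2}\leq\epsilon$.
\end{proof}

\section{Details on the width condition}
\label{app:width}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Take $C$, $s$ and $z$ as in the proof of Theorem~\ref{thm:main}, with $j=n$. Since $0\notin C$ and $X$ is in general position, each set $T\subseteq[n-1]$ counted by $z$ has at most $d_0-1$ elements. As $n-1>2(d_0-1)$, a set and its complement cannot both be counted. Hence $s\leq z\leq2^{n-2}$. A neuron realizes $s$ rows ending in $0$ and, by the symmetry $w\mapsto-w$, the same number ending in $1$. So at most $(2s)^{d_1}\leq2^{(n-1)d_1}$ regions are non-empty. Finally, $d_1\geq\log_2(n/(\epsilon d_0))$ implies $2^{-d_1}\leq\epsilon$.
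\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:high}]
Let $A$ be any pattern, and let $m_k$ be the number of ones in its $k$th column. By linear independence there is a $W\in\SA$ with
\[
\langle w^{(i)},x^{(k)}\rangle=
\begin{cases}
y^{(k)}/m_k & \text{if } A_{ik}=1,\\
-1 & \text{if } A_{ik}=0.
\end{cases}
\]
With $v=(1,\ldots,1)$, the network fits every data point with $m_k>0$. On a data point with $m_k=0$, the output vanishes throughout the open set $\SA\times\R^{d_1}$. So $(W,v)$ minimizes $L$ on this set, and is a local minimum with loss $\frac12\sum_{k:m_k=0}(y^{(k)})^2$. Taking $A$ to be the all-ones matrix shows that the global minimum is zero. The local minimum is therefore not global whenever $A$ has a zero column, which is the case for a fraction $1-(1-2^{-d_1})^n$ of all patterns.

If this fraction is at most $\epsilon\leq1/2$, then
\[
e^{-2\epsilon}\leq1-\epsilon\leq(1-2^{-d_1})^n\leq\exp(-n2^{-d_1}).
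\]
Thus $n2^{-d_1}\leq2\epsilon$, which is the stated bound on $d_1$.
\end{proof}

Lastly, we check that $n2^{-d_1}$ is always smaller than \eqref{eq:original-bound}. The constant $C_1$ is chosen so that a uniformly random binary $d\times d$ matrix is singular with probability at most $C_1\,0.72^d$ for every $d$. For $d=2$ this probability is $5/8$, so $C_1>1.2$. Over the positive integers, $d\,(0.5/0.72)^d$ is largest at $d=3$, where it is below $1.01$. Hence $n2^{-d_1}<1.01\,(n/d_1)\,0.72^{d_1}<C_1\lceil n/d_1\rceil\,0.72^{d_1}$.

\end{document}
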